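# SCENARIO COMPLEXITY OF ε-APPROXIMATE SOLUTION SETS OF CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scenarios are needed to reproduce the ε-approximate solution sets of a convex stochastic program up to Pompeiu–Hausdorff distance η. The feasible set is a compact convex subset of the unit ball of $\mathbb R^m$, the integrand is finite and integrable, and the scenarios and their weights may depend on the problem. The worst-case number is of order $\eta^{-(m-1)/2}$ for one tolerance ε, and of order $\eta^{-(m+1)/2}$ for all $\varepsilon\ge0$ simultaneously. For $m\ge4$ and all tolerances in an interval $[\varepsilon_0,\varepsilon_1]$, it is of order
$$\eta^{-(m-1)/2}\min\Big\{\frac1\eta,\ \log\Big(2+\frac{\varepsilon_1-\varepsilon_0}{\eta\varepsilon_0}\Big)\Big\}.$$
The constants depend on $m$ alone. For linear images of the sets in $\mathbb R^k$, $k\le m$, the first two orders become $m\eta^{-(k-1)/2}$ and $m\eta^{-(k+1)/2}$, with constants depending on $k$ alone.

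**Key words.** stochastic programming, approximate solutions, scenario reduction, discrepancy, random recourse

**AMS subject classifications.** 90C15, 90C31, 52A27

## 1. Introduction

A stochastic program is usually solved after its probability distribution has been replaced by finitely many scenarios. We consider models of the form
$$\min\Big\{F_P(x):=\int_\Xi f_0(\xi,x)\,P(d\xi):x\in X\Big\},\tag{1.1}$$
where $P$ is a Borel probability measure on a closed set $\Xi\subseteq\mathbb R^s$. We assume throughout:

**(A)** $X\subset\mathbb R^m$ is nonempty, convex, and compact. The function $f_0:\Xi\times X\to\mathbb R$ is Borel measurable, every $f_0(\xi,\cdot)$ is convex and lower semicontinuous (lsc), and every $f_0(\cdot,x)$ is $P$-integrable.

This covers linear two-stage models with random recourse, provided they have a bounded first stage, relatively complete recourse, dual feasibility, and integrable costs. We write
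$$v(P):=\min_XF_P,\qquad S_\varepsilon(P):=\{x\in X:F_P(x)\le v(P)+\varepsilon\},$$
and denote the Euclidean unit ball by $\mathbb B$ and the Pompeiu–Hausdorff distance by $d_H$.

Building on [2], Römisch and Wets [18, Corollary 2.3] obtained an estimate of the form
$$d_H(S_\varepsilon(P),S_\varepsilon(Q))\le\frac{4\hat\rho}{\varepsilon}\,\sup_X|F_P-F_Q|\tag{1.2}$$
for small $\varepsilon>0$ and $Q$ close to $P$. Any scenario bound for the right-hand side thus gives one for the left. Such bounds come from sampling [20], from transportation metrics [7, 19], or from problem-based distances [4, 8]. The resulting number of scenarios depends on Lipschitz constants or moments, and it tends to infinity as $\varepsilon\downarrow0$.

We ask how many scenarios the sets $S_\varepsilon(P)$ themselves require, and whether one small scenario set can serve many tolerances. These sets are of direct interest in applications. In energy planning, for example, their low-dimensional projections are computed to exhibit near-optimal alternatives [14, 15].

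Let $N_m(\eta,\varepsilon_0,\varepsilon_1)$ be the least $n$ such that every program satisfying (A) with $X\subseteq\mathbb B$ admits a probability measure $Q$ on at most $n$ points of $\Xi$ with
$$d_H(S_\varepsilon(P),S_\varepsilon(Q))\le\eta\qquad\text{for all real }\varepsilon\in[\varepsilon_0,\varepsilon_1].\tag{1.3}$$
We prove that, for $m\ge4$ and $0<\eta\le1$, up to factors depending only on $m$,
$$N_m(\eta,\varepsilon_0,\varepsilon_1)\asymp\eta^{-(m-1)/2}\Lambda,\qquad\Lambda:=\min\Big\{\frac1\eta,\ \log\Big(2+\frac{\varepsilon_1-\varepsilon_0}{\eta\varepsilon_0}\Big)\Big\}.\tag{1.4}$$
The quotient is read as $0$ if $\varepsilon_0=\varepsilon_1$, and as $\infty$ if $\varepsilon_0=0<\varepsilon_1$ or $\varepsilon_1=\infty$. For a single tolerance, and whenever $\Lambda=1/\eta$, the formula holds for every $m\ge1$. In particular, $n$ scenarios suffice to reproduce all the sets $S_\varepsilon(P)$, including the exact solution set, within $O(n^{-2/(m+1)})$. The factor $1/\varepsilon$ in (1.2) is therefore no obstacle to scenario reduction.

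The exponent $(m-1)/2$ is that of polyhedral approximation of convex bodies [5, 6]. For an interval $[\varepsilon,2\varepsilon]$ one might expect the exponent $m/2$, which governs polyhedral approximation of the objective. Formula (1.4) shows that, for $m\ge4$, such an interval costs only a factor $\log(1/\eta)$ more than a single tolerance.

The closest methods come from the sparsification of sums of functions. Matoušek [12] and Siegel [21] used partial colorings to approximate zonoids in fixed dimension, and Reis and Rothvoss [16] used them to obtain $\ell_1$ sparsifiers of linear size. We borrow their scheme of repeatedly deleting a fixed fraction of the summands. Sums of norms are treated in [9], and sums of bounded total sensitivity in [10, 22]. These results approximate function values and need structure in the summands. They do not give (1.3) under (A) alone.

Section 2 treats one tolerance and all tolerances, also for linear images. Section 3 proves a balancing result for convex functions, which yields the upper bound for intervals in section 4. Section 5 contains the lower bounds.

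We put $a:=(m-1)/2$. The letters $c,C$ denote positive constants depending only on $m$, and $c_k,C_k$ denote constants depending only on $k$.

## 2. Reduction by preserving optimal values

Convexity bounds $f_0(\xi,\cdot)$ from below on $X$ in terms of its values at finitely many fixed points. By Fatou's lemma, $F_P$ is lsc, so the sets $S_\varepsilon(P)$ are nonempty, convex, and compact. We first note that a constrained optimal value can be preserved by $m+1$ linear equations on the measure.

**Lemma 2.1.** *Let $\bar x$ minimize $F_P$ on a nonempty closed convex set $Y\subseteq X$. There are an integrable $b:\Xi\to\mathbb R^m$ with $\int b\,dP=0$ and a set $\Xi_Y$ of full measure such that*
$$f_0(\xi,x)\ge f_0(\xi,\bar x)+b(\xi)\cdot(x-\bar x)\qquad(\xi\in\Xi_Y,\ x\in Y).\tag{2.1}$$
*If $Q$ is finitely supported in $\Xi_Y$ and*
$$\int b\,dQ=0,\qquad F_Q(\bar x)=F_P(\bar x),\tag{2.2}$$
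*then $\min_YF_Q=\min_YF_P$.*

*Proof.* Work in the affine hull of $Y$, and extend all functions by $+\infty$ outside $Y$. For a convex normal integrand whose expectation is proper and has a domain with interior, [20, Theorem 7.47] gives
$$\partial F_P(\bar x)=\int\partial f_0(\xi,\bar x)\,P(d\xi)+N_Y(\bar x),$$
where $N_Y$ is the normal cone. The left-hand side contains $0$. Adding the corresponding normal vector to every selected subgradient gives $b$. The last assertion follows by integrating (2.1) with respect to $Q$. ∎

The next lemma is a form of the construction in [5, 6].

**Lemma 2.2.** *Let $Z$ be a $\sqrt\eta$-net of the sphere $\{|z|=2\}$ in $\mathbb R^k$. For nonempty compact convex sets $K,D\subseteq\mathbb B$,*
$$d_H(K,D)\le3\max_{z\in Z}|d(z,K)-d(z,D)|+2\eta.$$

*Proof.* Let $\Delta=d_H(K,D)$. After interchanging the sets if necessary, there are a unit vector $u$ and a maximizer $x$ of $y\mapsto u\cdot y$ on $D$ such that $u\cdot x=\max_{y\in K}u\cdot y+\Delta$. Choose $\lambda\ge1$ with $|x+\lambda u|=2$. This point has distance $\lambda$ from $D$ and at least $\lambda+\Delta$ from $K$. Hence the function
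$$\psi:=\tfrac12\big(d(\cdot,K)^2-d(\cdot,D)^2\big)$$
has maximum at least $\Delta$ on the sphere, attained at some point $z_0$.

The gradient of $\psi$ is the difference of the projections onto $D$ and $K$. It is bounded by $2$ and is $2$-Lipschitz. Thus $\nabla\psi(z_0)=\alpha z_0$ with $|\alpha|\le1$. Take $z\in Z$ with $|z-z_0|^2\le\eta$. Since $z_0\cdot(z-z_0)=-|z-z_0|^2/2$, we obtain $\psi(z)\ge\Delta-3\eta/2$. Finally, $\psi(z)\le3|d(z,K)-d(z,D)|$. ∎

By a *reduction* of $P$ we mean a probability measure $Q$ supported on a finite subset of $\operatorname{supp}P$ and satisfying $v(Q)=v(P)$.

**Theorem 2.3.** *Assume (A), let $A:\mathbb R^m\to\mathbb R^k$ be linear with $AX\subseteq\mathbb B$, and let $0<\eta\le1$.*

(a) *For each $\varepsilon\ge0$, there is a reduction $Q$ with at most $C_km\eta^{-(k-1)/2}$ atoms such that*
$$d_H(AS_\varepsilon(P),AS_\varepsilon(Q))\le\eta.\tag{2.3}$$

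(b) *There is a reduction with at most $C_km\eta^{-(k+1)/2}$ atoms that satisfies (2.3) for all $\varepsilon\ge0$.*

*Proof.* Choose $Z$ as in Lemma 2.2 with $|Z|\le C_k\eta^{-(k-1)/2}$. For $z\in Z$ and $r\in\eta\mathbb Z\cap[0,4]$, put
$$Y_{z,r}:=\{x\in X:|Ax-z|\le r\}.$$
With the convention $\min\emptyset=\infty$,
$$d(z,AS_\varepsilon(P))\le r\iff\min_{Y_{z,r}}F_P\le v(P)+\varepsilon,$$
and likewise for $Q$. Impose (2.2) for $Y=X$ and for all nonempty $Y_{z,r}$. Then the distances from $z$ to $AS_\varepsilon(P)$ and to $AS_\varepsilon(Q)$ differ by at most $\eta$, for every $\varepsilon\ge0$. Lemma 2.2 gives (2.3) with $5\eta$ in place of $\eta$.

For a single $\varepsilon$, two radii per point $z$ suffice: the least grid value $r\ge d(z,AS_\varepsilon(P))$, and $r-\eta$.

By the Richter–Tchakaloff theorem [3], the integrals of $d$ integrable functions can be matched by a probability measure on at most $d+1$ points of any prescribed set of full measure. Counting the equations and rescaling $\eta$ proves both assertions. ∎

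## 3. Balancing convex functions

In sections 3 and 4 we assume $m\ge4$, so $a\ge3/2$.

A *system* on $\mathbb R^n$ is a countable family of inequalities $|\chi\cdot v_j|\le b_j|v_j|$ in the unknown $\chi$, with $b_j\ge0$. Its *cost* is $\sum_je^{-b_j^2/16}$. A homogeneous linear equation has cost one, and costs add when systems are combined.

**Lemma 3.1** (Lovett and Meka). *A system of cost at most $n/16$ has a solution $\chi\in[-1,1]^n$ with at least $n/4$ coordinates equal to $-1$.*

*Proof.* For a finite system and any small $\delta>0$, [11, Theorem 4] gives a solution in $[-1,1]^n$ with at least $n/2$ coordinates of modulus at least $1-\delta$. Compactness allows $\delta=0$ and countable systems. Replace $\chi$ by $-\chi$ if necessary. ∎

We need two geometric facts. A *cap of depth $t$* of a compact set $R$ is a set $\{x\in R:u\cdot x\ge\max_{y\in R}u\cdot y-t\}$ with $|u|=1$.

**Lemma 3.2.** *Let $R\subseteq\mathbb B$ be nonempty and compact, and let $0<\tau\le1$. There is a finitely supported measure $\mu$ on $R$, of total mass at most $C\tau^{-a}$, such that every cap of depth $t\in[\tau/4,1]$ has mass at least $c(t/\tau)^a$.*

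*Proof.* Let $Z$ be a maximal $\sqrt\tau/4$-separated subset of $\{|z|=2\}$. Write the projection of $z\in Z$ onto $\operatorname{conv}R$ as the barycenter of a finitely supported probability measure $\mu_z$ on $R$. Put $\mu=\sum_z\mu_z$. Its mass is $|Z|\le C\tau^{-a}$.

Let $x_0$ maximize $u\cdot y$ over $y\in R$, and choose $\lambda\ge1$ such that $z_0=x_0+\lambda u$ has norm $2$. At least $c(t/\tau)^a$ points $z\in Z$ satisfy $|z-z_0|\le\sqrt t$. The projection $x$ of such a point satisfies $(z-x)\cdot(x_0-x)\le0$, whence
$$\lambda u\cdot(x_0-x)\le(z_0-z)\cdot(x_0-x)-|x_0-x|^2\le t/4.$$
By Markov's inequality, $\mu_z$ gives the cap mass at least $3/4$. ∎

The second fact follows from the economical coverings of Arya, da Fonseca, and Mount [1]. We include a short proof using barriers.

**Lemma 3.3.** *Let $K\subseteq\mathbb B$ be nonempty, compact, and convex, and let $t,\theta\in(0,1]$. Then $K$ can be partitioned into at most $Ct^{-a}\theta^{-m}$ cells, on each of which every convex function $g:K+t\mathbb B\to[0,1]$ varies by at most $\theta$.*

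*Proof.* Let $\phi$ be the universal barrier of $D=K+t\mathbb B$. Let $\|\cdot\|_x$ be the norm defined by $\nabla^2\phi(x)$, and put $E(x,r)=\{y:\|y-x\|_x\le r\}$. We use three properties from [13, Chapter 2]:

- $E(x,1)\subseteq D$;
- $(1-r)\|\cdot\|_x\le\|\cdot\|_y\le(1-r)^{-1}\|\cdot\|_x$ for $y\in E(x,r)$ and $r<1$;
- $\nabla\phi(x)\cdot(y-x)\le C$ for all $y\in D$.

The shell $D_r=\{x\in D:r\le d(x,\partial D)<2r\}$ has volume at most $Cr$. The injective map $\nabla\phi$ sends it into $(C/r)\mathbb B$. By the Cauchy–Schwarz inequality and a change of variables,
$$\int_{D_r}\sqrt{\det\nabla^2\phi}\le C\sqrt{r\cdot r^{-m}}=Cr^{-a}.$$
Summing over dyadic $r$ bounds the integral over $\{x\in D:d(x,\partial D)\ge t/2\}$ by $Ct^{-a}$.

For $x\in K$, the ellipsoid $E(x,1/8)$ lies in this region and contributes at least $c$ to the integral. A maximal disjoint family of such ellipsoids therefore has at most $Ct^{-a}$ centers $x_j$. By maximality and the second property, the ellipsoids $E(x_j,1/2)$ cover $K$. On each of them, $g$ is $2$-Lipschitz with respect to $\|\cdot\|_{x_j}$. Divide each into at most $C\theta^{-m}$ pieces of diameter at most $\theta/2$ in that norm. ∎

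The following proposition is the main step. Its hypothesis concerns only the points of $R$, which need not be convex.

**Proposition 3.4.** *Let $\delta,\eta\in(0,1]$. Let $g_1,\dots,g_n:\mathbb R^m\to[0,\infty)$ be convex and $1$-Lipschitz with $g_i(0)=0$, and let $R\subseteq\mathbb B$ be nonempty and compact. Suppose that for each $x\in R$ there are affine functions $\ell_i^x\le g_i$ with*
$$\sum_i|\nabla\ell_i^x|\le1,\qquad\sum_ie_i(x)\le\eta,\quad\text{where }e_i(x):=g_i(x)-\ell_i^x(x).\tag{3.1}$$
*Then there is a system of cost at most $C\delta^{-a-1}\eta^{-a}$ all of whose solutions satisfy*
$$\sup_{x\in R}\Big|\sum_i\chi_ig_i(x)\Big|\le C\sqrt\delta\,\eta.$$

*Proof.* Put $\tau=\delta\eta$ and $\beta=1-1/a\in[1/3,1)$. Let $\mu$ be the measure from Lemma 3.2.

*Step 1: few functions have high minorants.* Every affine minorant $\ell$ of $g_i$ satisfies $\ell(0)\le0$ and $|\nabla\ell|\le1$. Hence there is a least $H_i\in[0,1]$ such that
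$$\ell(x)\le H_i|\nabla\ell|^\beta\qquad\text{for all }x\in R\text{ and all affine }\ell\le g_i.\tag{3.2}$$
Call $i$ *heavy* if $H_i>\tau$. For a heavy index, choose an affine minorant $\ell$ with slope $\kappa=|\nabla\ell|>0$ and $M:=\max_R\ell\ge H_i\kappa^\beta/2$. The set $D=\{x\in R:\ell(x)\ge M/2\}$ is a cap of depth $M/(2\kappa)$, and
$$\frac\tau4\,\kappa^{-1/a}\le\frac M{2\kappa}\le\frac12.$$
Thus $\mu(D)\ge c/\kappa$.

Let $x\in D$. If $\ell_i^x(x)\le M/4$, then $e_i(x)/\eta\ge M/(4\eta)\ge\delta\kappa/8$. Otherwise (3.2) gives $|\nabla\ell_i^x|^\beta\ge\kappa^\beta/8$, so $|\nabla\ell_i^x|\ge\kappa/512$. Consequently,
$$\int\big(|\nabla\ell_i^x|+e_i(x)/\eta\big)\,\mu(dx)\ge c\delta.$$
By (3.1), these integrals sum to at most $2\mu(R)$. There are therefore at most $C\delta^{-1}\tau^{-a}$ heavy indices. We impose $\chi_i=0$ for each of them. From now on, $i$ ranges over the other indices.

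*Step 2: decomposition by slope.* Let $g_i^\kappa$ be the supremum of the affine minorants of $g_i$ with slope at most $\kappa$. This function is convex, nonnegative, and $\kappa$-Lipschitz, and $g_i^1=g_i$. Put
$$\kappa_q=2^{-q},\qquad t_q=\tau2^{q/a}\qquad(q=0,\dots,q_*),$$
where $q_*$ is the largest integer with $t_{q_*}\le1$. Note that $t_{q_*}\ge1/2$. By (3.2), $g_i^{\kappa_q}\le\tau\kappa_q^\beta=\kappa_qt_q$ on $K=\operatorname{conv}R$. Hence
$$0\le g_i^{\kappa_q}\le2\kappa_qt_q\qquad\text{on }K+t_q\mathbb B.\tag{3.3}$$

Define $\varphi_{iq}=g_i^{\kappa_q}-g_i^{\kappa_{q+1}}$ for $q<q_*$, and $\varphi_{iq_*}=g_i^{\kappa_{q_*}}$. Then $g_i=\sum_q\varphi_{iq}$. Let
$$V_q=\{(\varphi_{iq}(x))_i:x\in R\}.$$
We claim that, for $0<\theta\le1$, the set $V_q$ contains a Euclidean net with at most $Ct_q^{-a}\theta^{-m}$ elements and mesh at most
$$C\big(\theta t_q\sqrt{\kappa_q}+\sqrt{\eta\theta\kappa_qt_q}\big).\tag{3.4}$$

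For $q<q_*$, let $x,x'\in R$ belong to one cell of Lemma 3.3 with $t=t_q$. By (3.3), each number $d_i=|\varphi_{iq}(x)-\varphi_{iq}(x')|$ is at most $4\theta\kappa_qt_q$. By (3.1), there are at most $4/\kappa_q$ indices for which $\ell_i^x$ or $\ell_i^{x'}$ has slope greater than $\kappa_{q+1}$. For the remaining indices, $0\le\varphi_{iq}\le e_i$ at both points, so their $d_i$ sum to at most $2\eta$. Therefore
$$\sum_id_i^2\le64\theta^2t_q^2\kappa_q+8\eta\theta\kappa_qt_q.$$

For $q=q_*$, use $C\theta^{-m}$ cells of Euclidean diameter at most $\theta$. For $x,x'\in R$ in one cell, we have $d_i\le\kappa_q\theta$ and
$$\varphi_{iq}(x)-\varphi_{iq}(x')\le\theta|\nabla\ell_i^x|+e_i(x).$$
Indeed, either $\ell_i^x$ has slope at most $\kappa_q$ and minorizes $\varphi_{iq}$, or the inequality follows from the Lipschitz bound. By symmetry, $\sum_id_i\le2\theta+2\eta$. Thus $\sum_id_i^2\le2\kappa_q\theta(\theta+\eta)$.

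In both cases, choosing one point of $R$ in each cell that meets $R$ proves the claim.

*Step 3: chaining.* For $j\ge0$, let $V_{qj}$ be the net corresponding to $\theta=2^{-j-q/(m+1)}$. Then
$$|V_{qj}|\le C\tau^{-a}2^{jm-q/(m+1)}.$$
Because $m\ge4$,
$$\frac1{m+1}+\frac12-\frac1a\ge\frac1{30},\qquad\frac\beta2\ge\frac16.$$
By (3.4), the mesh of $V_{qj}$ is therefore at most $C\sqrt\delta\,\eta\,2^{-j/2-q/30}$.

Impose $\chi\cdot v=0$ for $v\in V_{q0}$. For $j\ge1$ and $v\in V_{qj}$, let $v'$ be a nearest element of $V_{q,j-1}$, and impose
$$|\chi\cdot(v-v')|\le b_j|v-v'|,\qquad b_j=4\sqrt{j(m+1)\log2}.$$
These constraints have total cost at most
$$C\tau^{-a}\sum_{q,j}2^{-j-q/(m+1)}\le C\tau^{-a}.$$
For any solution, telescoping gives $|\chi\cdot v|\le C\sqrt\delta\,\eta\,2^{-q/30}$ on every $V_{qj}$, and hence on $V_q$ by density. Summing over $q$ completes the proof. ∎

## 4. Intervals of tolerances

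For $F:X\to\mathbb R$, let $F^*(y)=\sup_{x\in X}(y\cdot x-F(x))$. We show next that the conjugate can be preserved on a ball of any radius $\sigma$, with error proportional to $\sigma$, at a cost independent of $\sigma$. No Lipschitz condition is needed.

**Proposition 4.1.** *Let $m\ge4$, and let $X\subseteq\mathbb B$ be compact and convex, with nonempty interior and $0\in X$. Let $g_1,\dots,g_n:X\to[0,\infty)$ be convex and lsc with $g_i(0)=0$, and put $F=\sum_ig_i$. For $\sigma>0$ and $0<\eta\le1$, there is a system of cost at most $C\eta^{-a}$ such that, for each solution $\chi\in[-1,1]^n$, the function $G=\sum_i(1+\chi_i)g_i$ satisfies*
$$|F^*(y)-G^*(y)|\le\eta\sigma\qquad(|y|\le\sigma).$$

*Proof.* By scaling the functions, we may take $\sigma=1$. Let $\mathcal L$ be the compact family of affine functions $x\mapsto y\cdot x-F^*(y)$ with $|y|\le1$. Each $\ell\in\mathcal L$ satisfies $\min_X(F-\ell)=0$ and $-2\le\ell\le1$ on $X$. We must ensure that $|\min_X(G-\ell)|\le\eta$.

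These statements are invariant under linear changes of the variable $x$. The convex set $S=\{x\in X:F(x)\le3\}$ contains $0$ and has interior. By John's theorem, we may change variables so that $S\subseteq\frac12\mathbb B$ and $S$ contains a ball of radius $1/(4m)$. The inclusion $X\subseteq\mathbb B$ is not used after this change.

Consider any affine $\ell$ with $\ell\le F$ on $X$ and $\ell\ge-6$ on $S$. Apply the subdifferential sum rule [17, Theorem 23.8] at a minimizer of $F-\ell$. It gives $\ell=\sum_i\ell_i$ with affine $\ell_i\le g_i$ on $X$. For $x\in S$,
$$\sum_i|\ell_i(x)|=2\sum_i\ell_i(x)_+-\ell(x)\le2F(x)+6\le12.$$
Evaluating at the center of the inscribed ball and at $m$ orthogonal displacements from it, we obtain
$$\sum_i|\nabla\ell_i|\le L:=96m^2.\tag{4.1}$$

Define $\tilde g_i$ on $\mathbb R^m$ as the supremum of the affine functions of slope at most $L$ that minorize $g_i$ on $X$. Put $\tilde F=\sum_i\tilde g_i$. By (4.1), $\tilde F$ dominates every $\ell$ just considered. These include all members of $\mathcal L$. They also include $6u\cdot x-3$ for $|u|=1$, since convexity gives $F(x)\ge6|x|$ on $X\setminus\frac12\mathbb B$. Hence $\tilde F(x)\ge6|x|-3$, and the compact set
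$$R=\{x\in X:\tilde F(x)\le\ell(x)+\eta\text{ for some }\ell\in\mathcal L\}$$
lies in $\mathbb B$.

By (4.1), Proposition 3.4 applies to $R$ and the functions $\tilde g_i/L$. Choose $\delta$ small, depending only on $m$. We obtain a system of cost at most $C\eta^{-a}$ whose solutions satisfy
$$|\tilde G-\tilde F|\le\eta/3\quad\text{on }R,\qquad\text{where }\tilde G:=\sum_i(1+\chi_i)\tilde g_i.$$

Fix $\ell\in\mathcal L$ and $\bar x\in X$ with $F(\bar x)=\ell(\bar x)$. Since $\ell\le\tilde F\le F$ on $X$, we have $\tilde g_i(\bar x)=g_i(\bar x)$ for all $i$. Thus
$$(G-\ell)(\bar x)=(\tilde G-\ell)(\bar x)\le\eta/3.$$
Now let $x\in X$. If $(\tilde F-\ell)(x)\le\eta$, then $x\in R$ and $(\tilde G-\ell)(x)\ge-\eta/3$. Otherwise the segment from $\bar x$ to $x$ contains a point at which $\tilde F-\ell=\eta$. At that point $\tilde G-\ell\ge2\eta/3$, so convexity gives $(\tilde G-\ell)(x)\ge2\eta/3$. Since $G\ge\tilde G$ on $X$, the assertion follows. ∎

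**Theorem 4.2.** *Assume (A), $m\ge4$, and $X\subseteq\mathbb B$. For $0<\varepsilon_0\le\varepsilon_1<\infty$ and $0<\eta\le1$, there is a reduction $Q$ satisfying (1.3) with at most*
$$C\eta^{-a}\log\Big(2+\frac{\varepsilon_1-\varepsilon_0}{\eta\varepsilon_0}\Big)$$
*atoms.*

*Proof.* It suffices to achieve error $C\eta$. By Theorem 2.3(b), we may assume that $P$ has finite support. If $X$ has no interior, take its product with a unit ball in the missing directions, with $f_0$ constant in those directions. This does not change the distances in (1.3). After translation and scaling by a bounded factor, we have $0\in S_0(P)$ and $X\subseteq\mathbb B$.

Let $\mathcal E$ consist of the equation fixing the total mass and the equations used in the proof of Theorem 2.3(a) for $A=I$ and $\varepsilon=\varepsilon_1$. There are at most $C\eta^{-a}$ of them. They include (2.2) for $Y=X$ and $\bar x=0$, with some function $b$. Every probability measure $Q=\sum_{i=1}^np_i\delta_{\xi_i}$ on $\operatorname{supp}P$ that satisfies $\mathcal E$ has
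$$v(Q)=v(P),\qquad d_H(S_{\varepsilon_1}(P),S_{\varepsilon_1}(Q))\le5\eta.\tag{4.2}$$
Moreover, $G_Q:=F_Q-v(P)$ is the sum of the functions
$$g_i(x)=p_i\big(f_0(\xi_i,x)-f_0(\xi_i,0)-b(\xi_i)\cdot x\big),$$
to which Proposition 4.1 applies.

Put $\sigma_j=2^{j-1}\varepsilon_0$, and let $J\ge1$ be the least integer with $\sigma_J\ge(\varepsilon_1-\varepsilon_0)/\eta$. Then $J$ is at most a constant times the logarithm in the statement.

Suppose that $Q$ satisfies $\mathcal E$ and has $n>\Gamma J\eta^{-a}$ atoms, where $\Gamma$ is a large constant. Put $\eta_n=(\Gamma J/n)^{1/a}<\eta$. Combine the systems of Proposition 4.1 for $(\sigma_j,\eta_n)$, $1\le j\le J$, with the homogeneous equations expressing that the weights $(1+\chi_i)p_i$ satisfy $\mathcal E$. The total cost is at most
$$CJ\eta_n^{-a}+C\eta^{-a}\le2Cn/\Gamma\le n/16.$$
Lemma 3.1 yields a new probability measure that satisfies $\mathcal E$ and has at most $3n/4$ atoms.

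Start from $P$ and repeat this step until at most $\Gamma J\eta^{-a}$ atoms remain. The successive values $\eta_n$ grow at least geometrically and stay below $\eta$, so their sum is at most $C\eta$. The final measure $Q$ therefore satisfies (4.2) and
$$|G_P^*(y)-G_Q^*(y)|\le C\eta|y|\qquad(\varepsilon_0\le|y|\le\sigma_J).\tag{4.3}$$

Fix $\varepsilon\in[\varepsilon_0,\varepsilon_1]$ and a unit vector $u$. Since $\varepsilon>0$, Lagrange duality gives
$$w_\varepsilon^P:=\max_{x\in S_\varepsilon(P)}u\cdot x=\inf_{\lambda>0}\frac{G_P^*(\lambda u)+\varepsilon}{\lambda},\tag{4.4}$$
and likewise for $Q$. We claim that every quotient in (4.4) is at least $w_\varepsilon^Q-C\eta$.

- If $\lambda<\varepsilon_0$, the quotient exceeds $1\ge w_\varepsilon^Q$.
- If $\varepsilon_0\le\lambda\le\sigma_J$, the claim follows from (4.3).
- If $\lambda>\sigma_J$, replacing $\varepsilon$ by $\varepsilon_1$ increases the quotient by at most $\eta$. By (4.2), the quotient is at least $w_{\varepsilon_1}^P-\eta\ge w_{\varepsilon_1}^Q-6\eta\ge w_\varepsilon^Q-6\eta$.

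Thus $w_\varepsilon^P\ge w_\varepsilon^Q-C\eta$, and the argument is symmetric in $P$ and $Q$. Since $d_H$ is the uniform distance between support functions on the unit sphere, the proof is complete. ∎

## 5. Lower bounds

Theorem 2.3 is sharp in both $m$ and $\eta$.

**Proposition 5.1.** *Let $1\le k\le m$ and $0<\eta\le1/12$. There are a program satisfying (A), with finite $\Xi$, and a linear map $A:\mathbb R^m\to\mathbb R^k$ with $AX\subseteq\mathbb B$, such that every $Q$ satisfying (2.3) for all $\varepsilon\ge0$ has at least $c_km\eta^{-(k+1)/2}$ atoms. For each fixed $\varepsilon\ge0$, there is such a program for which (2.3) requires $c_km\eta^{-(k-1)/2}$ atoms. If $k=m$, one can take $X=\mathbb B$ and $A=I$.*

*Proof.* Choose a set $U$ of at least $c_k\eta^{-(k-1)/2}$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1-6\eta$. Enumerate
$$U\times\{1/2+3i\eta:i\in\mathbb Z,\ 0\le i\le1/(6\eta)-1\}$$
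as $(u_j,t_j)$, $j=1,\dots,N$, with $t_j$ nondecreasing. The points $z_j=(t_j+3\eta)u_j$ lie in $\mathbb B$ and satisfy $u_i\cdot z_j\le t_i$ for $i>j$.

Put $r=\lfloor(m+1)/(k+1)\rfloor$ and
$$X=\Big\{(\lambda_l,y_l)_{l=1}^r\in(\mathbb R\times\mathbb R^k)^r:|y_l|\le\lambda_l,\ \sum_l\lambda_l=1\Big\},\qquad Ax=\sum_ly_l.$$
Eliminating $\lambda_r$ and adding zero coordinates identifies $X$ with a subset of $\mathbb R^m$. Take $Nr$ equally likely scenarios $(j,l)$ with costs
$$\gamma_j(u_j\cdot y_l-t_j\lambda_l)_+,\qquad\gamma_j=(Nr/\eta)^j.$$
Every distribution on these scenarios has optimal value zero. Moreover, $F_P(x)\ge\gamma_j(u_j\cdot Ax-t_j)/(Nr)$. For $\varepsilon=\gamma_{j-1}$, it follows that $u_j\cdot z\le t_j+\eta$ on $AS_\varepsilon(P)$.

If $Q$ omits $(j,l)$, the point with $\lambda_l=1$ and $y_l=z_j$ has $F_Q\le\gamma_{j-1}$. Its image $z_j$ is at distance at least $2\eta$ from $AS_\varepsilon(P)$. Hence all $Nr$ scenarios are needed.

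For fixed $\varepsilon$, keep only the pairs with $t_j=1/2$ and take all $\gamma_j=Nr(1+\varepsilon)/\eta$. The same test point then has $F_Q=0$. ∎

The logarithm in (1.4) is already needed for a second stage with one constraint:
$$f_0(\xi,x)=\min\{y_2:y_1-y_2=h-T\cdot x,\ y\ge0\}=(T\cdot x-h)_+,\tag{5.1}$$
where $\xi=(T,h)\in\Xi=\mathbb R^{m+1}$. Here the atoms of $Q$ may be placed anywhere.

**Theorem 5.2.** *Let $m\ge1$, let $X\supseteq\mathbb B$ be compact and convex, and let $f_0$ be given by (5.1). For $0<\varepsilon_0<\varepsilon_1<\infty$ and $0<\eta\le1/4$, there is a compactly supported $P$ such that every finitely supported $Q$ satisfying (1.3) has at least $c\eta^{-a}(\Lambda-C)$ atoms.*

*Proof.* By scaling $\xi$, we may take $\varepsilon_0=1$. Let $du$ be the uniform probability measure on the unit sphere, and define
$$\phi(|x|)=2|x|+\eta^{-a-1}\int_{1/2}^1\int(u\cdot x-r)_+\,e^{(r-1/2)/\eta}\,du\,dr.$$
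The norm $|x|$ is a multiple of $\int(u\cdot x)_+\,du$, and $f_0$ is positively homogeneous in $\xi$. Hence $\phi(|x|)=F_P(x)$ for a compactly supported probability measure $P$.

For $0\le w<1$, the integral $\int_{u_1>w}u_1\,du$ is a constant multiple of $(1-w^2)^a$. Writing $t=1/2+\nu\eta\le1$ with $\nu\ge0$, we obtain
$$\phi'(t)\asymp1+e^\nu\int_0^\nu w^ae^{-w}\,dw\asymp e^\nu.\tag{5.2}$$
Put $r_j=1/2+j\eta$, and let $J$ be the largest integer with $r_J\le1$ and $\phi(r_J)\le\varepsilon_1$. Since $\phi(r_0)=1$ and $\phi(r_j)\le1+C\eta e^j$ for $1/2\le r_j\le1$, we have $J\ge\Lambda/2-C$.

Suppose $Q$ has $n$ atoms and satisfies (1.3). Put $G=F_Q-v(Q)$. For $0\le j\le J$, we have $S_{\phi(r_j)}(P)=r_j\mathbb B$, so
$$r_{j-1}\mathbb B\subseteq S_{\phi(r_j)}(Q)\subseteq r_{j+1}\mathbb B.$$
For a unit vector $\theta$, let $D_j(\theta)$ be the left derivative of $t\mapsto G(t\theta)$ at $r_j$. Compare it with the difference quotients on $[r_{j-4},r_j]$ and $[r_j,r_{j+1}]$. For $3\le j\le J-2$, the inclusions give
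$$\frac{\phi(r_{j-2})-\phi(r_{j-3})}{4\eta}\le D_j(\theta)\le\frac{\phi(r_{j+2})-\phi(r_{j-2})}{\eta}.\tag{5.3}$$

Using the identity $w_+=w+(-w)_+$, write
$$G(x)=G(0)+p\cdot x+\sum_i\gamma_i(u_i\cdot x-t_i)_+,$$
with at most $n$ terms, where $\gamma_i>0$, $|u_i|=1$, and $t_i\ge0$. Since $0\le G\le1$ on $\frac14\mathbb B$, we have $|p|\le4$. Call term $i$ *active* at $x$ if $u_i\cdot x>t_i$. By (5.2) and (5.3),
$$ce^j-4\le E_j(\theta):=\sum_{i\text{ active at }r_j\theta}\gamma_i\,u_i\cdot\theta\le Ce^j\qquad(3\le j\le J-2).\tag{5.4}$$
All summands in (5.4) are positive.

We show that terms with small offsets $t_i$ cannot sustain this growth. Let $K\ge1$ be an integer, let $K+3\le j\le J-2$, and put $l=j-K$. Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=r_l/r_j$, so that $\alpha\le C\sqrt{K\eta}$. Let $Z$ be a maximal $\sqrt\eta$-separated subset of the unit sphere in angular distance.

Consider a term that is active at $r_j\theta$ and has $t_i\le r_{l-1}$. Its angle $\omega=\angle(u_i,\theta)$ is less than $\pi/2$. Rotate $\theta$ toward $u_i$ by the angle $\min\{\omega,\alpha+\sqrt\eta\}$, and take a nearest point $z\in Z$. Then $\angle(z,\theta)\le\alpha+2\sqrt\eta$, and either
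$$u_i\cdot z\ge1-\eta/2\qquad\text{or}\qquad u_i\cdot z\ge\cos(\omega-\alpha)\ge\frac{\cos\omega}{\cos\alpha}.$$
In both cases, the term is active at $r_lz$ and $u_i\cdot z\ge u_i\cdot\theta/2$. At most $CK^a$ points $z$ can occur. By (5.4) at level $l$, all such terms together contribute at most $CK^ae^{j-K}$ to $E_j(\theta)$.

Fix $K$, depending only on $m$, so large that this is less than the lower bound in (5.4). Then, for every $\theta$, some term with $r_{j-K-1}<t_i<r_j$ is active at $r_j\theta$. Each such term is active for a fraction at most $C\eta^a$ of the directions. Hence at least $c\eta^{-a}$ offsets lie in $(r_{j-K-1},r_j)$. At least $(J-4)/(K+1)$ of these intervals are pairwise disjoint, which proves the theorem. ∎

**Corollary 5.3.** *Let $0<\eta\le1$ and $0\le\varepsilon_0\le\varepsilon_1\le\infty$, with $\varepsilon_0<\infty$. For every $m\ge1$,*
$$N_m(\eta,\varepsilon_0,\varepsilon_1)\ge c\eta^{-(m-1)/2}\Lambda.$$
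*The reverse inequality holds, with $C$ in place of $c$, if $m\ge4$, or $\varepsilon_0=\varepsilon_1$, or $\Lambda=1/\eta$.*

*Proof.* The upper bounds are Theorems 2.3 and 4.2. If $\Lambda$ exceeds a sufficiently large constant, apply Theorem 5.2 with $X=\mathbb B$, passing if necessary to a compact subinterval of $(0,\infty)$ with the same $\Lambda$. Otherwise apply Proposition 5.1 with $k=m$ and $\varepsilon=\varepsilon_0$, or use $N_m\ge1$ if $\eta>1/12$. ∎

## 6. Conclusions

Under (A), the number of scenarios needed to preserve the ε-approximate solution sets is bounded in terms of the decision dimension and the accuracy relative to the size of $X$. For $m\ge4$, its worst-case order is determined for every interval of tolerances. For two-stage models with random recourse, no continuity of the dual feasibility mapping is required.

These are existence results, and the constructions use solutions of problems involving the original distribution. For a particular problem with moderate Lipschitz constants and ε bounded away from zero, sampling combined with (1.2) may give a smaller bound.

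Some restriction on the dimension in (1.4) is necessary. For $m=1$, take (5.1) with $F_P(x)=x^2$ on $X=[0,1]$. If $Q$ has $n$ atoms, the right endpoint of $S_\varepsilon(Q)$ is piecewise affine in ε with $O(n)$ pieces. Approximating $\sqrt\varepsilon$ on $[1/4,1]$ then requires $n\ge c\eta^{-1/2}$, whereas (1.4) would give $\log(1/\eta)$. For $m=2,3$, we have not determined the order for intervals between the two extreme cases.
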